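# Transfer learning for Gaussian functional linear regression via summaries of limited length

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer learning (TL) from summary statistics lets a target study borrow from sources that cannot release subject-level data. For scalar-on-function regression, the control-variates method of Yang and Zhou (2026) asks each source for a local estimator and its variance matrix, and its error bound grows with a covariance dissimilarity $\kappa$. We determine how well any method can do when each of $K$ sources sends one summary of $B$ bits. We consider fully observed Gaussian curves, $n\ge K$ subjects per dataset, and a common coefficient function of smoothness $r>1$ relative to a known target covariance. The source covariances are unknown. Up to a fixed large factor, each is dominated by the target covariance and their average is comparable to it. Let $M_*=(nK)^{1/(2r+1)}$. For $B$ above a multiple of $M_*\log^2 n$, we find the minimax prediction risk up to constant factors. When $K$ and $\kappa$ diverge, the pooled-data rate is attainable in this range if and only if

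$$B\gtrsim K^{-1}M_*^2\min\{\kappa,K^{1/(2r+1)}\}^{2r-2}.$$

This length can exceed that of a local estimator by a power of $n$, yet it is of smaller order than the size of a variance matrix. The lower bound holds for every $B$, and also for discretely observed curves.

## 1 Introduction

A functional regression is hard to fit from one small study, and related studies are often able to share summaries but not curves. It is then natural to ask what a summary has to contain.

For scalar-on-function regression (SoFR) with a single dataset, minimax prediction rates are known for fully observed curves (Cai and Yuan, 2012) and for discretely observed ones (Yan and Yao, 2026). Lin and Reimherr (2024) study transfer learning (TL) when subject-level data can be pooled. Yang and Zhou (2026) avoid pooling through control variates (CVS): each source reports a local estimator with $M$ coefficients, its estimated mean, and its $M\times M$ variance matrix. Apart from smoothing error, their bound is $\lambda+n^{-1}\lambda^{-1/4}\kappa$. Here $\lambda$ is a tuning parameter, and $\kappa$, which they write as $J^\xi$, bounds the ratio of the target covariance to a source covariance. This bound is at best of order $(\kappa/n)^{4/5}$ and does not improve with the number $K$ of sources. They also name the variance matrices as a main practical obstacle. Two questions arise. How much of the factor $\kappa$ can be removed, and how much of the matrix is needed to remove it?

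Existing work on communication constraints does not answer these questions. For linear regression with known designs (Duchi et al., 2014; Braverman et al., 2016), and for nonparametric problems with identically distributed sites (Zhu and Lafferty, 2018; Szabó and van Zanten, 2020), a message about as long as a coefficient vector suffices for the pooled rate. The closest results are lower bounds quadratic in the dimension for distributed optimization and linear algebra (Arjevani and Shamir, 2015; Dagan et al., 2019; Ghadiri et al., 2024). These concern the solution of a given finite-dimensional problem. They do not describe statistical risk in terms of sample size, smoothness and covariance dissimilarity.

We answer both questions in a Gaussian model with a common coefficient function, a known target covariance, and sources that jointly cover the target; the precise conditions are C1–C4 below.

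First, we prove a lower bound for all procedures based on $B$-bit summaries. It uses the van Trees inequality (Gill and Levit, 1995) and the bound of Barnes et al. (2020) on quantized scores. The new ingredient is a least favorable direction, in the spirit of Stein (1956), that moves the coefficient function and the distribution of the source covariances together. Along this direction, the information in a summary is smaller by a factor of the dimension than a count of bits would suggest.

Second, we attain the bound up to constants, for fully observed curves and summaries slightly longer than a local estimator. The estimator splits each Gram matrix into low-rank pieces, one per frequency band, and compresses them separately.

Third, we deduce the summary length needed for the pooled rate in this range, as $K$ and $\kappa$ diverge. It grows as $\kappa^{2r-2}$, where $r$ is the smoothness index, until $\kappa$ reaches $K^{1/(2r+1)}$. Further dissimilarity costs nothing.

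Section 2 describes the model, Section 3 the estimators, and Section 4 the results. Section 5 works out an example, and Section 6 discusses limitations. All proofs are in the appendix.

## 2 Problem formulation

Let $\mathcal D^{(k)}=\{(X_i^{(k)},Y_i^{(k)})\}_{i=1}^n$, $k=0,\ldots,K$, be independent random samples, with $\mathcal D^{(0)}$ the target. Suppose that

$$Y_i^{(k)}=\langle X_i^{(k)},\beta\rangle_{L^2}+\varepsilon_i^{(k)},\tag{1}$$

where $X_i^{(k)}$ is a centered Gaussian element of $L^2[0,1]$ with covariance function $C^{(k)}$, and $\varepsilon_i^{(k)}\sim N(0,1)$ is independent of it.

The target covariance is known. It has positive eigenvalues $\theta_j$ and an orthonormal basis of eigenfunctions $\phi_j$. The *scores* of a curve $X$ are $\theta_j^{-1/2}\langle X,\phi_j\rangle$, and $\Omega^{(k)}$ is their covariance operator on $\ell^2$ in the $k$th population. Thus $\Omega^{(0)}=I$. With $c_j=\theta_j^{1/2}\langle\beta,\phi_j\rangle$, the excess prediction error on the target is

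$$\|\hat\beta-\beta\|_{C^{(0)}}^2=\|\hat c-c\|^2.$$

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_F$ is the Frobenius norm. We impose the smoothness constraint

$$\sum_{j\ge1}j^{2r}c_j^2\le1.\tag{2}$$

For the Fourier basis with $\theta_j=j^{-2\alpha}$, this is a Sobolev ball of order $r-\alpha$ for $\beta$. The source covariances are unknown and satisfy

$$\kappa^{-1}I\preceq\Omega^{(k)}\preceq\Lambda I\quad(1\le k\le K),\qquad \frac1K\sum_{k=1}^K\Omega^{(k)}\succeq\Lambda^{-1}I.\tag{3}$$

The first inequality is the population version of condition C4.1 of Yang and Zhou (2026). The last says that the sources together cover every direction relevant to the target. No two covariances need commute.

Let $\Xi$ be a random seed, independent of the data and available to all parties. A *$B$-bit procedure* consists of measurable maps

$$S_k=f_k(\mathcal D^{(k)},\Xi)\in\{0,1\}^B,\qquad \hat\beta=f_0(\mathcal D^{(0)},S_1,\ldots,S_K,\Xi).$$

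These maps may depend on $n,K,B,r,\kappa,\Lambda$ and $C^{(0)}$. Our object of study is

$$\mathcal R(B)=\inf\sup\,{\rm E}\|\hat\beta-\beta\|_{C^{(0)}}^2,$$

with the infimum over $B$-bit procedures and the supremum over (2) and (3). Write

$$M_0=n^{\frac1{2r+1}},\qquad M_*=(nK)^{\frac1{2r+1}},\qquad M_1=\Big(\frac n{\kappa B}\Big)^{\frac1{2r-1}},\qquad R_*=(nK)^{-\frac{2r}{2r+1}}.$$

The numbers $M_0$ and $M_*$ are the effective dimensions of one dataset and of the pooled data, and $R_*$ is the pooled rate. Constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $r$ and $\Lambda$.

## 3 Methodology

### 3.1 Averaging local estimators

Each dataset regresses its responses on its first $p=\lfloor n/100\rfloor$ scores by least squares and keeps the first $M\le p$ coefficients. Call the result $\hat c^{(k)}$. The two simplest estimators are the target-only estimator $\hat c^{(0)}$ and the average

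$$\bar c=K^{-1}\sum_{k=1}^K\hat c^{(k)}.$$

Neither uses a variance matrix.

### 3.2 Splitting the Gram matrix by frequency

Fix integers $m\ge1$ and $L\ge0$. Put $d_\ell=2^\ell m$ for $0\le\ell\le L$, $d_{-1}=0$ and $M=d_L$. We suppress the source index for now.

Let $\mathbf X$ be the $n\times M$ matrix of leading scores and $Y$ the response vector. Take a QR decomposition $n^{-1/2}\mathbf X=QF$, with $F$ upper triangular of order $M$. Let $Q_\ell$ and $F_\ell$ consist of the columns of $Q$ and the rows of $F$ with indices in $(d_{\ell-1},d_\ell]$. Define

$$G_\ell=F_\ell^\top F_\ell,\qquad u_\ell=n^{-1/2}Q_\ell^\top Y,\qquad h_\ell=F_\ell^\top u_\ell.$$

Then $\sum_\ell G_\ell=G:=n^{-1}\mathbf X^\top\mathbf X$.

**Remark 1.** Two properties of $G_\ell$ matter. Its first $d_{\ell-1}$ columns vanish, so for $\ell\ge1$ a compression error multiplies only the small, high-frequency part of $c$. Also, its rank is at most $d_\ell$, which bounds the trace of its average over sources. That average has few large eigenvalues, so the target can project away most of the compression error.

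### 3.3 Compressing the pieces

Suppose $\|G\|\le2\Lambda$. For a vector $v$ with $\|v\|^2\le2\Lambda d$, draw standard Gaussian vectors $\gamma_1,\ldots,\gamma_d$ of the same dimension from the shared seed. Send conditionally independent signs $s_i$ with

$${\rm E}(s_i\mid\gamma_i)=\|v\|(2\Lambda d)^{-1/2}\,{\rm sign}(\gamma_i^\top v).$$

The target decodes them as

$$\mathcal S_d(v)=(\pi\Lambda/d)^{1/2}\sum_{i=1}^d s_i\gamma_i.\tag{4}$$

This is a version of one-bit Gaussian measurement (Plan and Vershynin, 2013).

A *level-$\ell$ pair* $(\hat v,\hat v')$ is generated as follows. Draw a vector $g$ of independent uniform signs and put $v=F_\ell^\top g$. Apply $\mathcal S_{d_\ell}$ twice, independently, to the coordinates of $v$ beyond $d_{\ell-1}$, and leave the other coordinates at zero. There is one exception. At level 0, the copy $\hat v$ uses $\mathcal S_m$ only for coordinates beyond $m$. Each coordinate $j\le m$ is instead rounded, independently and without bias, to one of the two nearest multiples of $(j/m)^r$.

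The use of two copies makes $\hat v'\hat v^\top$ unbiased for $G_\ell$, as in the double sampling of Zhang et al. (2017).

**Algorithm 1 (TL with compressed Gram matrices).**

1. Input $m$, $L$, counts $q_\ell$, thresholds $t_\ell$, and a choice of variant I or II; see Appendix A.1.
2. Each source sends $h_1,\ldots,h_L$ and $2q_\ell$ independent pairs at every level $\ell$. In variant I, it attaches $y=g^\top u_0$ to each of its first $q_0$ level-0 pairs. In variant II, it sends $\hat c^{(k)}$ instead.
3. The target averages $\hat v'\hat v^\top$ over the first $q_\ell$ pairs of all sources to get $\widehat G_\ell$, and over the remaining pairs to get $\check G_\ell$.
4. For $\ell\ge1$, let $\hat h_\ell=K^{-1}\sum_kh_\ell^{(k)}$. In variant I, let $\hat h_0$ be the average of $\hat v'y$ over the pairs used in $\widehat G_0$. In variant II, let $\hat h_0=\widehat G_0\bar c$.
5. Let $\Pi_\ell$ project onto the left singular vectors of $\check G_\ell$ whose singular values exceed $2t_\ell$. Output

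$$\hat c=\Big(\sum_{\ell=0}^L\Pi_\ell\widehat G_\ell\Big)^{-1}\sum_{\ell=0}^L\Pi_\ell\hat h_\ell.\tag{5}$$

In every procedure, transmitted real numbers are clipped to $[-n^2,n^2]$ and rounded to multiples of $n^{-3}$. A source with $\|G\|>2\Lambda$ sends a fixed string, and the output is zero if a required inverse does not exist. The output is finally projected onto the unit ball, and $\hat\beta=\sum_{j\le M}\theta_j^{-1/2}\hat c_j\phi_j$.

## 4 Theoretical results

We use four conditions. The first three specify the model. The fourth is needed only for upper bounds, and it lets a source send a logarithmic number of coefficient vectors.

- **C1.** The data follow the Gaussian model (1), with $C^{(0)}$ known.
- **C2.** Constraints (2) and (3) hold with fixed $r>1$, fixed $\Lambda\ge100$, and any $\kappa\in[1,\infty)$.
- **C3.** $1\le K\le n$, and $n$ exceeds a constant depending on $r$ and $\Lambda$.
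- **C4.** $B\ge C_0M_*\log^2n$ for a sufficiently large $C_0=C_0(r,\Lambda)$.

The rate involves four terms:

$$T_1=n^{-\frac{2r}{2r+1}},\qquad T_2=\Big(\frac\kappa{nK}\Big)^{\frac{2r}{2r+1}},\qquad T_3=\frac{n^{-\frac{2r-2}{2r+1}}}{KB},\qquad T_4=\frac\kappa{nK}\Big(\frac n{\kappa B}\Big)^{\frac1{2r-1}}.$$

We start with the limit that no procedure can pass.

**Proposition 1.** *Under C1–C3, for every integer $B\ge1$,*

$$\mathcal R(B)\gtrsim R_*+\min\{T_1,T_2,T_3,T_4\}.$$

Proposition 1 remains valid if continuous curves are recorded with independent errors on grids, since a party holding the curves can simulate such records. It also remains valid for larger models, such as those with unequal coefficient functions. In particular, it applies to CVS and its penalized version whenever their summaries are stored in $B$ bits.

The next result shows that the bound is sharp. The terms $T_1,\ldots,T_4$ correspond to the target-only estimator, the average, and variants I and II of Algorithm 1, in that order.

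**Proposition 2.** *Under C1–C4, with fully observed curves, one of the estimators of Section 3 is a $B$-bit procedure with risk $\lesssim R_*+\min_jT_j$. Hence*

$$\mathcal R(B)\asymp R_*+\min\{T_1,T_2,T_3,T_4\}.\tag{6}$$

We can now say how long a summary must be if it is to replace subject-level data. Define

$$B_*=\frac{M_*^2}{K}\min\{\kappa,K^{1/(2r+1)}\}^{2r-2}.$$

**Proposition 3.** *Assume C1–C3.*

*(i) Consider a sequence of problems with $K\to\infty$ and $\kappa\to\infty$. If $\mathcal R(B)=O(R_*)$, then $\liminf B/B_*>0$. Under C4, the converse holds.*

*(ii) If all source covariances are known to all parties, then under C4 the minimax risk is of order $R_*$ for every $\kappa$.*

Part (ii) is a standard weighting argument. We include it to show that the second term of (6) is caused entirely by ignorance of the source covariances.

**Remark 2.** We always have $B_*\le M_*^2K^{-3/(2r+1)}$, so $B_*$ is of smaller order than the size of a variance matrix when $K\to\infty$. On the other hand, if $\kappa\ge K^{1/(2r+1)}$, then $B_*/M_*=(n/K^2)^{1/(2r+1)}$. If moreover $K\to\infty$ and $K\le n^a$ for a fixed $a<1/2$, no summary of $M_*\,{\rm polylog}(n)$ bits attains the pooled rate.

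## 5 Numerical illustration

We evaluate the exponents in (6) for one example; no simulation is involved. Take the Fourier basis, $\theta_j=j^{-6}$, and $\sum_jj^4\langle\beta,\phi_j\rangle^2\le1$. Both the curves and $\beta$ then lie in the second-order periodic Sobolev space used by Yang and Zhou (2026), and $r=5$.

Let $n=K^{21}$, $\kappa=K^{1/2}$ and $B=\lceil K^b\rceil$, with $K\to\infty$. A local estimator has $M_*=K^2$ entries and its variance matrix has $K^4$. The target-only risk is of order $K^{10/11}R_*$.

| Range of $b$ | Order of $\mathcal R(B)/R_*$ | Attained by |
|---|---|---|
| $2<b\le32/11$ | $K^{5/11}$ | averaging |
| $32/11<b<73/22$ | $K^{(7-b)/9}$ | Algorithm 1, variant II |
| $73/22\le b\le41/11$ | $K^{41/11-b}$ | Algorithm 1, variant I |
| $b\ge41/11$ | $1$ | Algorithm 1, variant I |

In the first range, the summary grows by a polynomial factor with no gain in rate over plain averaging. The risk then falls slowly, next in inverse proportion to $B$, and reaches the pooled rate before a full matrix could be sent.

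## 6 Conclusion and discussion

Under C1–C4, covariance dissimilarity need not appear in the error rate of summary-based TL. Removing it has a price in the length of the summary, and (6) gives the exchange between the two. When $\kappa$ is large, the difficult frequencies are those near $M_0$, where a single source ceases to resolve the coefficient function. When $\kappa$ is smaller, averaging handles those frequencies and the difficulty moves up to $M_1$.

The upper bound has limits that the lower bound does not share. It assumes fully observed Gaussian curves, a common coefficient function, known tuning constants, a shared seed, and C4. We have not determined the rate for shorter summaries or coarse grids. Procedures in which the target first sends information to the sources are outside our model. Finally, a short summary is not by itself a guarantee of privacy.

## Appendix A: Technical details

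### A.1 Constants in Algorithm 1

Direct calculation gives

$$T_3=\frac{M_0^{2-2r}}{KB},\qquad T_4=\frac{M_1^{2-2r}}{KB}=\frac{\kappa M_1}{nK}.\tag{7}$$

Take $m=\lceil\max(M_0,M_1)\rceil$. Use variant I if $M_0\ge M_1$ and variant II otherwise. Put $\psi=R_*+\min(T_3,T_4)$, so that $m^{2-2r}/(KB)\le\psi$. Set

$$w_\ell=2^{-(r-1)\ell/2},\qquad q_\ell=\lceil\epsilon_1Bw_\ell/d_\ell\rceil,\qquad t_\ell=\frac{(1-w_1)w_\ell}{16\Lambda}.$$

Then $\sum_\ell t_\ell\le1/(16\Lambda)$. Let $L$ be the largest integer with $2^Lm\le\epsilon_0\psi^{-1/(2r)}$. The constants $\epsilon_1$ and then $\epsilon_0\le1$ are chosen small, depending on $r$ and $\Lambda$, in the proof of Proposition 2. The algorithm is used only if $L\ge0$.

Since $R_*\ge n^{-2}$, contributions of order $o(n^{-2})$ to the risk are negligible throughout.

### A.2 Lemmas

We write $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm and $c_{\le M}$ for the first $M$ coordinates of $c$.

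**Lemma 1** (Davidson and Szarek, 2001, Theorem II.13). *Let $\Gamma$ be an $N\times d$ matrix of independent standard normal variables, with $N\ge d$, and let $t>0$. Each of the events $s_{\max}(\Gamma)>\sqrt N+\sqrt d+t$ and $s_{\min}(\Gamma)<\sqrt N-\sqrt d-t$ has probability at most $e^{-t^2/2}$.*

Let $\mathcal E$ be the event that, in every dataset, the empirical second-moment matrix of the first $p$ scores lies between one half and twice its expectation. Lemma 1 with $t=0.15\sqrt n$ gives ${\rm P}(\mathcal E^c)=o(n^{-2})$.

**Lemma 2.** *Let $(z_i,z_i')$, $i\le N$, be independent pairs of random vectors in $\mathbb R^M$. Suppose $\|e^\top z_i\|_{\psi_2}\le\sigma$ and $\|e^\top z_i'\|_{\psi_2}\le\sigma$ for all unit vectors $e$. There is $a_\sigma>0$ such that, for $0<t\le1$,*

$${\rm P}\Big(\Big\|\frac1N\sum_i(z_i'z_i^\top-{\rm E}z_i'z_i^\top)\Big\|>t\Big)\le2\cdot81^M\exp(-a_\sigma Nt^2).$$

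**Lemma 3** (cf. Barnes et al., 2020). *If $Z$ is a standard Gaussian vector and $S$ takes at most $2^B$ values, then ${\rm E}\|{\rm E}(Z\mid S)\|^2\le2B\log2$.*

**Lemma 4.** *Condition on the data of a source with $\|G\|\le2\Lambda$. A level-$\ell$ pair can be sent in $O(d_\ell)$ bits. Given $g$, its two members are independent with mean $v$, so ${\rm E}\hat v'\hat v^\top=G_\ell$. For all unit vectors $e$, we have $\|e^\top\hat v\|_{\psi_2}+\|e^\top\hat v'\|_{\psi_2}\lesssim1$. Under (2),*

$$\|\hat v^\top c_{\le M}\|_{\psi_2}\lesssim d_\ell^{-r}\quad(\ell\ge1),\qquad \|(\hat v-v)^\top c_{\le M}\|_{\psi_2}\lesssim m^{-r}\quad(\ell=0).$$

**Lemma 5.** *Assume C1–C3. Let $P$ be an $M\times M$ matrix determined by the curves and the seed, with $\|P\|\lesssim1$ and rank at most $d$, where $d\ge1$. Before rounding,*

$${\rm E}\{\|P(\bar c-c_{\le M})\|^2 1_{\mathcal E}\}\lesssim\frac{\kappa d}{nK},\qquad {\rm E}\{\|\hat c^{(0)}-c_{\le M}\|^21_{\mathcal E}\}\lesssim\frac Mn.$$

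**Lemma 6.** *Assume C1–C3, $K\ge50$ and $\kappa\ge37$. For all integers $m\ge M_0$ and $B\ge1$,*

$$\mathcal R(B)+n^{-3}\gtrsim\min\Big\{m^{-2r},\ \frac{\kappa m}{nK},\ \frac{m^{2-2r}}{KB}\Big\}.$$

### A.3 Proofs

**Proof of Lemma 2.** For unit vectors $e,e'$, the product $(e^\top z_i')(z_i^\top e')$ has sub-exponential norm at most $\sigma^2$. By Bernstein's inequality, the centered average of these products exceeds $t/2$ in absolute value with probability at most $2\exp(-a_\sigma Nt^2)$. The sphere has a $1/4$-net of at most $9^M$ points, and the spectral norm is at most twice the maximum of the bilinear form over pairs of net points. A union bound finishes the proof. These facts are in Vershynin (2018, Sections 2.7, 2.8 and 4.4). ∎

**Proof of Lemma 3.** Let $\mu_s={\rm E}(Z\mid S=s)$. By Jensen's inequality,

$${\rm P}(S=s)\,e^{\|\mu_s\|^2}\le{\rm E}\,e^{\mu_s^\top Z}=e^{\|\mu_s\|^2/2}.$$

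Thus $\|\mu_s\|^2\le-2\log{\rm P}(S=s)$. Averaging over $s$ gives twice the entropy of $S$, which is at most $2B\log2$. ∎

**Proof of Lemma 4.** We have $\|F_\ell\|^2\le2\Lambda$ and $\|g\|^2\le d_\ell$, so (4) is applicable. It is unbiased because ${\rm E}\{\gamma\,{\rm sign}(\gamma^\top v)\}=(2/\pi)^{1/2}v/\|v\|$ for $v\ne0$. The rounding is unbiased by construction, and ${\rm E}vv^\top=G_\ell$.

Since $|s_ie^\top\gamma_i|=|e^\top\gamma_i|$, the variable $e^\top\{\mathcal S_d(v)-v\}$ is, given $v$, a sum of $d$ independent centered variables with sub-Gaussian norm $\lesssim d^{-1/2}$. Its norm is therefore $\lesssim1$. The rounding errors are independent, centered, and bounded by $(j/m)^r\le1$. Also $\|e^\top v\|_{\psi_2}\lesssim\|F_\ell e\|\lesssim1$. This proves the bound for unit vectors.

For $\ell\ge1$, the vector $\hat v$ is supported beyond $d_{\ell-1}$, and that part of $c$ has norm at most $d_{\ell-1}^{-r}$. For $\ell=0$, the squared sub-Gaussian norm of $(\hat v-v)^\top c_{\le M}$ is at most a constant times

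$$\sum_{j\le m}(j/m)^{2r}c_j^2+\sum_{j>m}c_j^2\le m^{-2r}.$$

It remains to count bits. Each use of $\mathcal S_{d_\ell}$ costs $d_\ell$. At level 0, the grid cells centered at the possible rounded vectors are disjoint, and each has volume $\prod_{j\le m}(j/m)^r\ge e^{-rm}$. They lie in a ball in $\mathbb R^m$ of radius $(\sqrt{2\Lambda}+2)\sqrt m$, whose volume is at most $e^{O(m)}$. So $O(m)$ bits identify the rounded vector. ∎

**Proof of Lemma 5.** Let $\mathbf X_p$ be a source's matrix of the first $p$ scores, and let $\omega_p$ be the contribution of the remaining scores to its responses. By (2) and (3), ${\rm E}\|\omega_p\|^2\le n\Lambda p^{-2r}$. The least-squares error is $\mathbf X_p^+(\varepsilon+\omega_p)$, where the pseudoinverse satisfies $\|\mathbf X_p^+\|^2\le2\kappa/n$ on $\mathcal E$.

Given the curves and the seed, the part of $\bar c-c_{\le M}$ due to the errors is centered, with covariance at most $2\kappa(nK)^{-1}I$. After multiplication by $P$, it contributes $\lesssim\kappa d/(nK)$. The other part contributes $\lesssim\kappa p^{-2r}\lesssim\kappa/(nK)$, because $r>1$ and $K\le n$. For the target, repeat the argument with $K=\kappa=1$ and $P=I$. ∎

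**Proof of Lemma 6.**

*Step 1: a prior.* Put $\tau^{-2}=4(2m)^{2r+1}$ and $\delta^2=37/\kappa\le1$. Draw independently $a,b\sim N(0,\tau^2I_m)$ and $m\times m$ matrices $A_0,\Delta_1,\ldots,\Delta_K$ with independent $N(0,1/m)$ entries. Let

$$c=(a,b,0,0,\ldots),\qquad A_k=A_0+\Delta_k.$$

The first $2m$ scores of source $k$ form the matrix $[\Gamma_kA_k+\delta\Gamma_k',\ \Gamma_k]$, where $\Gamma_k$ and $\Gamma_k'$ are independent $n\times m$ standard Gaussian matrices. All later scores are independent standard normal variables. Thus

$$Y^{(k)}=\Gamma_k(b+A_ka)+\delta\Gamma_k'a+\varepsilon^{(k)},\tag{8}$$

and, for $z=(z_1,z_2)$ in the first $2m$ coordinates,

$$z^\top\Omega^{(k)}z=\|z_2+A_kz_1\|^2+\delta^2\|z_1\|^2.$$

Write $\bar A=K^{-1}\sum_{k\ge1}A_k$. Let $\mathcal H$ be the event that

$$\|c\|^2\le8m\tau^2,\qquad \max_{k\ge1}\|A_k\|^2\le18,\qquad \frac1K\sum_{k=1}^K(A_k-\bar A)^\top(A_k-\bar A)\succeq\frac12I.$$

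The last sum is $1/m$ times a standard Wishart matrix with $(K-1)m$ degrees of freedom, and $(\sqrt{K-1}-2)^2\ge K/2$ for $K\ge50$. Lemma 1 with $t=\sqrt m$ therefore gives ${\rm P}(\mathcal H^c)\le(K+2)e^{-m/2}$.

On $\mathcal H$, constraint (2) holds by the choice of $\tau$. For any matrix $A$ with $\|A\|^2\le18$,

$$\|z\|^2\le2\|z_2+Az_1\|^2+37\|z_1\|^2.$$

Hence $\kappa^{-1}I\preceq\Omega^{(k)}\preceq20I$, and

$$\frac1K\sum_kz^\top\Omega^{(k)}z\ge\|z_2+\bar Az_1\|^2+\tfrac12\|z_1\|^2\ge\|z\|^2/74.$$

So (3) holds on $\mathcal H$ as well.

Fix a procedure, and let $\hat a$ be its first $m$ coefficients, projected onto the unit ball. By Cauchy–Schwarz, ${\rm E}(\|\hat a-a\|^21_{\mathcal H^c})\lesssim\sqrt n\,e^{-M_0/4}$, which is below $n^{-3}$ for large $n$. The maximum risk of the procedure is thus at least ${\rm E}\|\hat a-a\|^2-n^{-3}$, where the expectation now includes the prior.

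*Step 2: the direction of differentiation.* Regard $\vartheta=(a,b,A_0)$ as the parameter, with prior density $\nu$. Regard $(A_k,\Gamma_k,\Gamma_k',Y^{(k)})$ and the later scores as the data of source $k$. These determine $\mathcal D^{(k)}$, and they are independent across datasets given $\vartheta$. With $e_i$ the $i$th coordinate vector, define for $i\le m$

$$V_i=\frac{\partial}{\partial a_i}-\langle A_0e_i,\nabla_b\rangle-\frac1{m\tau^2}\langle be_i^\top,\nabla_{A_0}\rangle.$$

Each $V_i$ has zero divergence, and $V_ia_i=1$.

Let $U_k\in\mathbb R^m$ result from applying $V_1,\ldots,V_m$ to the log-likelihood of dataset $k$, and let $U_\nu$ result from applying them to $\log\nu$. Up to terms free of $\vartheta$, the log-likelihood of a source is

$$-\tfrac m2\|A_k-A_0\|_F^2-\tfrac12\|Y^{(k)}-\Gamma_k(b+A_ka)-\delta\Gamma_k'a\|^2.$$

Differentiation gives

$$U_k=\Delta_k^\top\zeta_k+\delta\Gamma_k'^\top\varepsilon^{(k)},\qquad \zeta_k=\Gamma_k^\top\varepsilon^{(k)}-\tau^{-2}b.\tag{9}$$

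Similarly, $U_\nu=\tau^{-2}(2A_0^\top b-a)$ and $U_0=[I,\,-A_0^\top]\mathbf X_{2m}^{(0)\top}\varepsilon^{(0)}$, where $\mathbf X_{2m}^{(0)}$ holds the first $2m$ target scores. Therefore

$${\rm E}\|U_\nu\|^2=5m\tau^{-2},\qquad {\rm E}\|U_0\|^2=2nm.$$

Let $\mu(\vartheta)={\rm E}(\hat a\mid\vartheta)$. Since $\hat a$ is bounded and all densities are Gaussian, we may differentiate under the integral. As each $U_k$ is centered given $\vartheta$,

$$V_i\mu_i={\rm E}\Big\{(\hat a_i-a_i)\sum_{k=0}^KU_{k,i}\ \Big|\ \vartheta\Big\}.$$

Integration by parts against $\nu$ gives ${\rm E}(V_i\mu_i)-1=-{\rm E}\{(\mu_i-a_i)U_{\nu,i}\}$. Summing over $i$,

$$m={\rm E}\Big\{(\hat a-a)^\top\Big(U_\nu+U_0+\sum_{k=1}^KU_k\Big)\Big\}.$$

The estimator sees source $k$ only through $S_k$. By conditional independence, we may replace $U_k$ here by $\tilde U_k={\rm E}(U_k\mid\vartheta,\Xi,S_k)$ for $k\ge1$. Given $(\vartheta,\Xi)$, the vectors $U_0,\tilde U_1,\ldots,\tilde U_K$ are independent and centered. Cauchy–Schwarz yields

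$${\rm E}\|\hat a-a\|^2\ge\frac{m^2}{5m\tau^{-2}+2nm+\sum_{k=1}^K{\rm E}\|\tilde U_k\|^2}.\tag{10}$$

*Step 3: the information in one summary.* Drop the index $k$ and put $W=\Gamma b+\varepsilon$. Given $\Gamma$, the vectors $\zeta$ and $W$ are jointly Gaussian, and

$${\rm cov}(\zeta,W\mid\Gamma)=\Gamma^\top-\tau^{-2}\tau^2\Gamma^\top=0.$$

They are therefore conditionally independent. This cancellation is the purpose of the last term of $V_i$.

Let $\mathcal F$ be generated by $a,A_0,\Xi,\Gamma,\Gamma',W$ and the later scores of this source. We use three facts.

- By (8), $Y=W+\Gamma(A_0+\Delta)a+\delta\Gamma'a$. So $S$ is determined by $\mathcal F$ and $\Delta$.
- The matrix $\Delta$ is independent of $(\mathcal F,\zeta)$. Given $\mathcal F$, the vector $\zeta$ is $N(0,\Gamma^\top\Gamma+\tau^{-2}I)$ and is independent of $(\Delta,S)$.
- We have $b=(\Gamma^\top\Gamma+\tau^{-2}I)^{-1}(\Gamma^\top W-\zeta)$. So $(\vartheta,\Xi)$ is determined by $\mathcal F$ and $\zeta$.

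Apply Jensen's inequality, and then Lemma 3 to $\sqrt m\,\Delta$ conditionally on $\mathcal F$:

$$\begin{aligned}
{\rm E}\|{\rm E}(\Delta^\top\zeta\mid\vartheta,\Xi,S)\|^2
&\le{\rm E}\|{\rm E}(\Delta\mid\mathcal F,S)^\top\zeta\|^2\\
&\le{\rm E}\big\{(\|\Gamma\|^2+\tau^{-2})\,\|{\rm E}(\Delta\mid\mathcal F,S)\|_F^2\big\}\\
&\le({\rm E}\|\Gamma\|^2+\tau^{-2})\,\frac{2B\log2}{m}.
\end{aligned}$$

By Lemma 1 and $m\ge M_0$, we have ${\rm E}\|\Gamma\|^2\lesssim n+m\lesssim\tau^{-2}$. The second term of $U_k$ in (9) has second moment $\delta^2nm$. Hence

$${\rm E}\|\tilde U_k\|^2\lesssim Bm^{2r}+nm/\kappa.$$

Substituting into (10) and using $n\le m^{2r+1}$,

$${\rm E}\|\hat a-a\|^2\gtrsim\Big(m^{2r}+\frac{nK}{\kappa m}+KBm^{2r-2}\Big)^{-1}.\qquad∎$$

**Proof of Proposition 1.** We first recover the classical bound $R_*$. Take every $\Omega^{(k)}=I$, $m=\lceil M_*\rceil$ and $c=(a,0,\ldots)$, with $a\sim N(0,\tau^2I_m)$ and $\tau$ as above. The argument leading to (10), with $V_i=\partial/\partial a_i$ and the full data, gives Bayes risk at least $m/\{\tau^{-2}+n(K+1)\}\asymp R_*$. The event that (2) fails is negligible as in Step 1.

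Now let $T=\min_jT_j$. If $K<50$ or $\kappa<37$, then $T\lesssim R_*$ and we are done. Otherwise apply Lemma 6 with $m=\lceil\max(M_0,TnK/\kappa)\rceil$, for which $\kappa m/(nK)\ge T$.

If the maximum is $M_0$, the other two terms in Lemma 6 are $\gtrsim T_1$ and $\gtrsim T_3$. If not, then $T\le\min(T_2,T_4)$ gives

$$m\le2\min\{(nK/\kappa)^{1/(2r+1)},M_1\}.$$

By (7) and $r>1$, the other two terms are then $\gtrsim T_2$ and $\gtrsim T_4$. In both cases $\mathcal R(B)+n^{-3}\gtrsim T$. Finally, $n^{-3}\le R_*\lesssim\mathcal R(B)$. ∎

**Proof of Proposition 2.**

*Step 1: reductions.* The loss is at most 4, so events of probability $o(n^{-2})$ can be ignored. We use $\bar c$ only when $\kappa\le n$. On $\mathcal E$, every real number that a source transmits is then $\lesssim\|Y^{(k)}\|$. Also $\max_k\|Y^{(k)}\|\le n$ outside an event of probability $o(n^{-2})$. So clipping can be ignored. Each real number costs $O(\log n)$ bits.

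Truncation at $M$ coordinates adds at most $M^{-2r}$ to the loss. By Lemma 5, the target-only estimator with $M=\lceil M_0\rceil$ has risk $\lesssim T_1$. If $\kappa\le K$, the average with $M=\lceil(nK/\kappa)^{1/(2r+1)}\rceil$ has risk $\lesssim T_2$, with negligible rounding error, and it fits within C4. If $\kappa>K$, then $T_2>T_1$. Thus the rate $\min(T_1,T_2)$ is attained.

It remains to attain the rate $\psi$ of Appendix A.1. Suppose first that $L<0$, so that $m^{-2r}\lesssim\psi$. In variant I this gives $T_1\lesssim\psi$. In variant II it gives $T_2\le\max\{m^{-2r},\kappa m/(nK)\}\lesssim\psi$, by (7).

So assume $L\ge0$. Then $M_0\le M\le M_*$ and

$$M^{-2r}+\frac M{nK}\lesssim\psi,\qquad KB\ge\frac{m^{2-2r}}\psi\ge\epsilon_0^{-2r}M^2w_L^{-4}.\tag{11}$$

In variant II we have $M_1>1$, so $\kappa\le n$ as required.

*Step 2: length of the summary.* By Lemma 4, and since $\log n\lesssim m$, the pairs and the numbers $y$ cost

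$$\lesssim\sum_\ell q_\ell d_\ell\lesssim\epsilon_1B+M$$

bits. The vectors $h_\ell$ and $\hat c^{(k)}$ cost $\lesssim(L+1)M\log n\lesssim M_*\log^2n$. The total is at most $B$ when $\epsilon_1$ is small and $C_0$ is large.

*Step 3: the matrix in (5).* Let $\bar G_\ell$ and $\bar G$ be the averages of $G_\ell$ and $G$ over sources. On $\mathcal E$,

$$(2\Lambda)^{-1}I\preceq\bar G\preceq2\Lambda I,\qquad {\rm tr}\,\bar G_\ell\le2\Lambda d_\ell.$$

Let $\mathcal E_1$ be the event that $\|\check G_\ell-\bar G_\ell\|\le t_\ell$ for all $\ell$, and define $\mathcal E_2$ likewise with $\widehat G_\ell$. By (11), $Kq_\ell t_\ell^2\gtrsim\epsilon_1\epsilon_0^{-2r}M$, with a constant free of $\epsilon_0$. For small $\epsilon_0$, Lemmas 2 and 4 show that on $\mathcal E$ the event $\mathcal E_1\cap\mathcal E_2$ fails with conditional probability at most $4(L+1)e^{-M}=o(n^{-2})$. These events and the $\Pi_\ell$ depend only on the curves and the seed.

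On $\mathcal E\cap\mathcal E_1$, Weyl's inequality shows that the rank of $\Pi_\ell$ is at most the number of eigenvalues of $\bar G_\ell$ above $t_\ell$. Also $\|(I-\Pi_\ell)\check G_\ell\|\le2t_\ell$ by definition. Thus

$${\rm rank}\,\Pi_\ell\le2\Lambda d_\ell/t_\ell,\qquad \|(I-\Pi_\ell)\bar G_\ell\|\le3t_\ell.\tag{12}$$

Writing $\Pi_\ell z=z-(I-\Pi_\ell)z$, we get $\Pi_\ell\bar G_\ell\Pi_\ell\preceq2\bar G_\ell+6t_\ell I$. Therefore

$$\Big\|\sum_\ell\Pi_\ell\bar G_\ell\Pi_\ell\Big\|\lesssim1.\tag{13}$$

If $\mathcal E_2$ also holds, then $\|\sum_\ell\Pi_\ell\widehat G_\ell-\bar G\|\le4\sum_\ell t_\ell\le1/(4\Lambda)$. Consequently,

$$\|\hat c-c_{\le M}\|\le4\Lambda\Big\|\sum_\ell\Pi_\ell(\hat h_\ell-\widehat G_\ell c_{\le M})\Big\|.\tag{14}$$

Rounding of real numbers changes the sum in (14) by a vector of mean square $\lesssim(L+1)^2Mn^{-6}$, which is negligible. Below, expectations are restricted to $\mathcal E\cap\mathcal E_1$.

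*Step 4: sampling error.* Let $\omega^{(k)}$ be the contribution of the scores beyond $M$ to $Y^{(k)}$, so that ${\rm E}\|\omega^{(k)}\|^2\le n\Lambda M^{-2r}$. Put

$$\eta_\ell^{(k)}=n^{-1/2}Q_\ell^{(k)\top}(\varepsilon^{(k)}+\omega^{(k)}),\qquad \xi_\ell=\frac1K\sum_kF_\ell^{(k)\top}\eta_\ell^{(k)}.$$

Then $u_\ell^{(k)}=F_\ell^{(k)}c_{\le M}+\eta_\ell^{(k)}$.

Let $\mathcal A$ be the row of blocks $K^{-1/2}\Pi_\ell F_\ell^{(k)\top}$, and let $\eta$ stack the vectors $K^{-1/2}\eta_\ell^{(k)}$. Then $\sum_\ell\Pi_\ell\xi_\ell=\mathcal A\eta$, and $\mathcal A\mathcal A^\top$ is the $M\times M$ matrix in (13). Given the curves and the seed, the part of $\eta$ due to the errors is centered with covariance $(nK)^{-1}I$. The other part has mean square at most $\Lambda M^{-2r}$. Hence

$${\rm E}\Big\|\sum_\ell\Pi_\ell\xi_\ell\Big\|^2\lesssim\frac M{nK}+M^{-2r}\lesssim\psi.\tag{15}$$

The same bound holds with $\ell=0$ omitted.

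*Step 5: compression error at levels $\ell\ge1$.* Here

$$\hat h_\ell-\widehat G_\ell c_{\le M}=\xi_\ell-(\widehat G_\ell-\bar G_\ell)c_{\le M}.$$

Condition on the data and on all the $\check G_\ell$. The last term is then an average of $Kq_\ell$ independent centered vectors. Expand in an orthonormal basis of the range of $\Pi_\ell$. Cauchy–Schwarz and Lemma 4 bound the conditional mean of $\|\Pi_\ell\hat v'\|^2(\hat v^\top c_{\le M})^2$ by a constant times $d_\ell^{-2r}\,{\rm rank}\,\Pi_\ell$. By (12),

$${\rm E}\|\Pi_\ell(\widehat G_\ell-\bar G_\ell)c_{\le M}\|^2\lesssim\frac{d_\ell^{1-2r}}{Kq_\ell t_\ell}\lesssim\frac{d_\ell^{2-2r}}{KBw_\ell^2}=\frac{m^{2-2r}}{KB}\,w_\ell^2.$$

Since $\sum_\ell w_\ell\lesssim1$, Minkowski's inequality bounds the mean square of the sum over $\ell\ge1$ by a constant times $\psi$.

*Step 6: level 0.* In variant I, $\hat h_0-\widehat G_0c_{\le M}$ is the average of the $Kq_0$ conditionally independent vectors

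$$\hat v'\{g^\top\eta_0^{(k)}-(\hat v-v)^\top c_{\le M}\}.$$

By Lemma 4, this average has conditional mean $\xi_0$, which is covered by (15). The factor in braces has squared sub-Gaussian norm $\lesssim\|\eta_0^{(k)}\|^2+m^{-2r}$. Since $m=\lceil M_0\rceil$,

$${\rm E}\|\eta_0^{(k)}\|^2\le m/n+\Lambda M^{-2r}\lesssim m^{-2r}.$$

The argument of Step 5 now gives

$${\rm E}\|\Pi_0(\hat h_0-\widehat G_0c_{\le M}-\xi_0)\|^2\lesssim\frac{m^{1-2r}}{Kq_0}\lesssim\psi.$$

In variant II, the level-0 term of (14) is $\Pi_0\widehat G_0(\bar c-c_{\le M})$. Apply Lemma 5 with $P=\Pi_0\widehat G_0\,1_{\mathcal E\cap\mathcal E_1\cap\mathcal E_2}$, which has norm $\lesssim1$ and rank $\lesssim m$. By (7), this term contributes $\lesssim\kappa m/(nK)\le2T_4\le2\psi$.

Combining (11) and (14) with Steps 4–6 gives risk $\lesssim\psi$. Together with Proposition 1, this proves (6). ∎

**Proof of Proposition 3.** For (i), we have

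$$\frac{T_1}{R_*}=K^{\frac{2r}{2r+1}},\qquad \frac{T_2}{R_*}=\kappa^{\frac{2r}{2r+1}},\qquad \frac{T_3}{R_*}=\frac{M_*^2K^{\frac{2r-2}{2r+1}}}{KB},\qquad \frac{T_4}{R_*}=\Big(\frac{M_*^2\kappa^{2r-2}}{KB}\Big)^{\frac1{2r-1}}.$$

The first two ratios diverge. The smaller of the last two is bounded exactly when $B_*/B$ is bounded. Propositions 1 and 2 give the claim.

For (ii), the lower bound is the first part of the proof of Proposition 1. For the upper bound, take $M=\lceil M_*\rceil$ and let $\Omega_M^{(k)}$ be the leading $M\times M$ block of $\Omega^{(k)}$. Source $k$ sends $\Omega_M^{(k)}$ times its least-squares estimator on the first $M$ scores. This vector equals

$$\Omega_M^{(k)}c_{\le M}+n^{-1/2}N_k(\varepsilon^{(k)}+\omega^{(k)}),\qquad N_k=n^{-1/2}\Omega_M^{(k)}(G^{(k)})^{-1}\mathbf X^{(k)\top}.$$

On $\mathcal E$, we have $N_kN_k^\top=\Omega_M^{(k)}(G^{(k)})^{-1}\Omega_M^{(k)}\preceq2\Lambda I$. The target averages these vectors and multiplies by $(K^{-1}\sum_k\Omega_M^{(k)})^{-1}$, whose norm is at most $\Lambda$. Clipping and rounding are negligible as before. The argument for (15) gives risk $\lesssim M/(nK)+M^{-2r}\asymp R_*$. ∎
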